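# Dose-response estimation with covariate smoothness only at the target dose: the price of a rough treatment density

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a dose-response curve at one dose, taken at the center of the dose range. The higher-order estimators of Bonvini and Kennedy (2022) are analyzed under smoothness in the dose, of order $\alpha$ for the outcome regression and $\beta$ for the treatment density, and under regularity in the covariates at the target dose only. Their guarantee uses just $\alpha\wedge\beta$ derivatives, and it was left open whether this loss is avoidable. We show that in this model it is avoidable only in part.

Suppose that the outcome is bounded and that the treatment and covariate densities are bounded above and below. At the target dose, let the two nuisance functions be Hölder of orders $\gamma_1$ and $\gamma_2$ in $d$ covariates. If $\gamma_1+\gamma_2\ge d/2$ and $\beta\ge1/3$, the minimax root-mean-square error is of order
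$$n^{-\frac{\sigma}{2\sigma+1}}+n^{-\frac{\beta+\rho_1}{2\beta+1}},\qquad \sigma=\alpha\wedge(\beta+1),\quad \rho_1=\Big(\frac d{\gamma_1}+\frac1\sigma\Big)^{-1}.$$
The lower bound holds even when the covariate density and the treatment density at the target dose are known. For $\alpha>\beta+1$, it holds even when the outcome regression is affine in the dose and the dose-response curve is flat. The upper bound needs no smoothness of the covariate density. For $\gamma_1+\gamma_2\ge d/2$ and every $\beta>0$, we give a necessary and sufficient condition for the oracle rate. Finally, we obtain a matching pair of bounds when covariate smoothness is replaced by black-box guarantees at the target dose.

## 1 Introduction

When a treatment is continuous, no subject receives exactly the dose of interest. An estimator of the mean outcome at that dose must borrow from nearby doses, and in an observational study it must also adjust for covariates. The two tasks interact. The covariate mix of the borrowed subjects changes with the dose, and it changes irregularly if the conditional density of the treatment is rough.

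Bonvini and Kennedy (2022), henceforth BK, built higher-order estimators for this problem. Their risk bound assumes that the outcome regression is $\alpha$-smooth and the treatment density is $\beta$-smooth in the dose. It uses regularity in the covariates only at the target dose. The bias contains a term $h^{\alpha\wedge\beta}$ in the bandwidth $h$, so the bound can match one-dimensional regression only if $\beta\ge\alpha$. BK ask whether this restriction comes from their estimator, from their analysis, or from the problem itself.

We answer the question in the model where their bound is proved. Enough smoothness of the outcome regression in the covariates makes up for as much as one missing derivative of the treatment density. No amount of covariate smoothness at the target dose makes up for more.

### 1.1 Notation & setup

We observe $n$ iid copies of $Z=(Y,A,X)$, with $Y\in[-1,1]$, $A\in\mathcal A=[-1/2,1/2]$ and $X\in[0,1]^d$. Let $p$ be the density of $X$, let $\pi(a\mid x)$ be the conditional density of $A$, and let $\mu(a,x)=\mathbb E(Y\mid A=a,X=x)$. The dose-response curve is $a\mapsto\int\mu(a,x)p(x)\,dx$. The target dose is $0$. We write
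$$\mu_0=\mu(0,\cdot),\qquad \pi_0=\pi(0\mid\cdot),\qquad \theta=\int\mu_0\,p .$$

The Hölder norm $\|f\|_{C^s}$ is the maximum of the sup-norms of all derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of the highest order. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$ of the uniform measure, and $\mathbb P_n$ is a sample average. Constants in $\lesssim$ depend only on fixed model parameters, and all bounds are for large $n$.

Fix $\alpha,\beta,\gamma_1,\gamma_2>0$ and $L\ge2$. The model $\mathcal P$ consists of the laws satisfying three assumptions.

1. **Positivity:** $1/L\le\pi(a\mid x)\le L$ and $1/L\le p(x)\le L$.
2. **Smoothness in the dose:** $\|\mu(\cdot,x)\|_{C^\alpha}\le L$ and $\|\pi(\cdot\mid x)\|_{C^\beta}\le L$ for every $x$.
3. **Smoothness in the covariates at the target dose:** $\|\mu_0\|_{C^{\gamma_1}}\le L$ and $\|\pi_0\|_{C^{\gamma_2}}\le L$.

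Let $\mathcal P_0\subset\mathcal P$ be the submodel with $p\equiv1$, $\pi_0\equiv1$ and $Y\in\{-1,1\}$. It does not depend on $\gamma_2$. For any model $\mathcal M$, set
$$R_n(\mathcal M)=\inf_{\hat\theta}\sup_{P\in\mathcal M}\big[\mathbb E_P\{\hat\theta-\theta(P)\}^2\big]^{1/2}.$$
The *oracle rate* is $n^{-\alpha/(2\alpha+1)}$. Our results involve
$$\sigma=\alpha\wedge(\beta+1),\qquad \rho_1=\Big(\frac d{\gamma_1}+\frac1\sigma\Big)^{-1},\qquad \rho_2=\Big(\frac d{\gamma_2}+\frac1\beta\Big)^{-1},\qquad \rho_*=\frac{\sigma-\beta}{2\sigma+1},$$
and
$$r_n=n^{-\sigma/(2\sigma+1)}\vee n^{-(\beta+\rho_1)/(2\beta+1)}.$$
The second term of $r_n$ is the larger one exactly when $\rho_1<\rho_*$.

### 1.2 Literature review

One line of work regresses a doubly robust pseudo-outcome on the dose (Kennedy et al., 2017; Semenova and Chernozhukov, 2021; Section 2 of BK). It requires accurate nuisance estimates on a range of doses. Kim and Wang (2026) avoid the treatment density altogether by placing the whole surface $\mu(a,x)$ in a reproducing kernel space. Both approaches use covariate regularity away from the target dose.

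Lower bounds for related problems are known for average effects of binary treatments (Robins et al., 2009) and for conditional effects (Kennedy et al., 2024; Hou and Li, 2026). Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) give lower bounds when only the accuracy of pilot estimates is assumed. Our constructions borrow the random-sign mixtures of these papers. The idea of hiding confounding in very fine strata goes back at least to Robins and Ritov (1997).

#### 1.2.1 Review of kernel-localized estimators

A second line of work evaluates the nuisance functions at the target dose only and localizes the residuals with a kernel (Kallus and Zhou, 2018; Su et al., 2019; Colangelo and Lee, 2026). BK add higher-order corrections to this estimator, following Robins et al. (2017).

Assumptions 2 and 3 are the smoothness conditions used in Theorem 3.1 of BK and in the rate calculations after it. Suppose that $\gamma_1+\gamma_2\ge d/2$ and that the joint density at the target dose is estimated well enough. Optimizing their bound then gives
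$$n^{-(\alpha\wedge\beta)/\{2(\alpha\wedge\beta)+1\}}. \tag{1}$$
The recent extension by Zhang et al. (2026) has the same term $h^{\alpha\wedge\beta}$.

BK conjecture that this term can be refined to $h^{\alpha\wedge(\beta+1)}$, plus multiples of $h^{\alpha\wedge\beta}$ by the nuisance errors. The exponent $\beta+1$ is thus theirs, as a proposed upper bound. We know of no earlier lower bound for this problem that depends on $\beta$.

### 1.3 Main contributions

Section 2 gives an estimator with error $O(r_n+n^{-\rho_1-\rho_2})$ over $\mathcal P$. For $\gamma_1+\gamma_2\ge d/2$ the error is $O(r_n)$, which improves on (1) by a power of $n$ whenever $\beta<\alpha$.

Section 3 contains the main contribution, a lower bound of order $r_n$ for $\beta\ge1/3$. The construction superposes about $\log n$ layers of confounding, each acting on its own range of doses and at its own covariate resolution. It also identifies when the oracle rate is attainable, for every $\beta>0$ and $\gamma_1+\gamma_2\ge d/2$.

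Section 4 treats black-box pilot estimates. It quantifies how accurately the dose derivatives of $\mu$ must be known to remove the loss.

The lower bounds concern $\mathcal P$. We do not claim them for the smaller model in which both nuisance functions are smooth in the covariates at every dose.

## 2 A doubly cross-fitted estimator

### 2.1 Preliminaries

Let $K$ be a bounded kernel supported on $[-1,1]$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for integers $1\le i\le\alpha+\beta$. Put $K_h(a)=K(a/h)/h$ and
$$\pi_h(x)=\int K_h(a)\pi(a\mid x)\,da,\qquad \Delta_h(x)=\int K_h(a)\{\mu(a,x)-\mu_0(x)\}\pi(a\mid x)\,da .$$
For any function $f$ of the covariates,
$$\mathbb E[K_h(A)\{Y-f(X)\}\mid X]=\{(\mu_0-f)\pi_h+\Delta_h\}(X). \tag{2}$$
The following calculation is essentially in Step 1 of BK's proof of their Theorem 3.1.

**Lemma 2.1.** *Under Assumption 2, for $h\le1/2$, we have $\|\pi_h-\pi_0\|_\infty\lesssim h^\beta$ and $\|\Delta_h\|_\infty\lesssim h^\sigma$.*

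*Proof.* Write $\pi(a\mid x)=P_1(a)+O(|a|^\beta)$ and $\mu(a,x)-\mu_0(x)=P_2(a)+O(|a|^\alpha)$, with Taylor polynomials $P_1,P_2$. The kernel reproduces $P_1(0)$, which gives the first bound. Since $P_2(0)=0$, we have $|P_2(a)|\lesssim|a|$. The product of the two functions is therefore $P_1P_2+O(|a|^\alpha+|a|^{\beta+1})$, and $\int K_hP_1P_2=0$. ∎

Fix a constant $b_0\le1/2$ so small that $1/(2L)\le\pi_b\le2L$ for all $b\le b_0$.

### 2.2 The estimator

We estimate $\mu_0$ and $1/\pi_0$ on separate samples, with small bias and merely bounded variance. This is the double cross-fitting of Newey and Robins (2018) and McClean et al. (2024). To do so without estimating the design density, we use a coarse-to-fine iteration modeled on multigrid methods (Brandt, 1977), with fresh data at each step.

Given $\gamma>0$, let $S_j$ be the space of piecewise polynomials of degree less than $\gamma$ on the dyadic cubes of side $2^{-j}$. Let $\Pi_j(x,x')$ be the kernel of the orthogonal projection onto $S_j$ under Lebesgue measure.

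**Algorithm 1.** The inputs are a sample of size $n$, a bandwidth $h\le b_0$, exponents $(\gamma,s)$, responses $W_b$ indexed by a bandwidth $b$, and constants $m\in\mathbb N$ and $c_1\in(0,1]$.

1. Set $b_j=h\vee b_02^{-j\gamma/s}$. Let $J$ be the largest integer with $2^{Jd}\le c_1nb_J$.
2. For each $j=0,\dots,J$, reserve $m$ blocks of $n_j=\lfloor2^{-(J-j)/2}n/(4m)\rfloor$ observations. All blocks are disjoint, which is possible because $m\sum_jn_j<n$.
3. Start from $\hat f=0$. For $j=0,\dots,J$ in turn, and for each block of level $j$, update
$$\hat f\leftarrow\hat f+\frac1{2L^2}\,\mathbb P_{\rm block}\big[\Pi_j(\cdot,X)\{W_{b_j}-K_{b_j}(A)\hat f(X)\}\big].$$

Take three independent samples of size $n$. The factor three does not affect rates. On the first sample, run Algorithm 1 with $(\gamma,s,W_b)=(\gamma_1,\sigma,K_b(A)Y)$ to obtain $\hat\mu$. On the second, run it with $(\gamma_2,\beta,1)$ to obtain $\hat w$. On the third, compute
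$$\hat\theta=\mathbb P_n\big[\hat w(X)K_h(A)\{Y-\hat\mu(X)\}+\hat\mu(X)\big].$$

### 2.3 Upper bound on the risk

**Lemma 2.2.** *Let $(f,\hat f,\rho,s)$ be $(\mu_0,\hat\mu,\rho_1,\sigma)$ or $(1/\pi_0,\hat w,\rho_2,\beta)$. There are constants $m$ and $c_1$ such that, uniformly over $\mathcal P$, over $h\le b_0$ and over fixed $\varphi\in L_2$,*
$$\|\mathbb E\hat f-f\|_\infty\lesssim n^{-\rho}+h^s,\qquad \sup_x\mathbb E\hat f(x)^2\lesssim1,\qquad \operatorname{var}\langle\hat f,\varphi\rangle\lesssim\frac{\|\varphi\|^2}{nh}.$$

**Theorem 2.3.** *Let $h=n^{-1/(2\sigma+1)}\wedge n^{-(1-2\rho_1)/(2\beta+1)}$, and choose $m,c_1$ as in Lemma 2.2. Then*
$$\sup_{P\in\mathcal P}\{\mathbb E_P(\hat\theta-\theta)^2\}^{1/2}\lesssim r_n+n^{-(\rho_1+\rho_2)}.$$
*If $\gamma_1+\gamma_2\ge d/2$, then $n^{-(\rho_1+\rho_2)}\le r_n$.*

The two terms of $r_n$ come from balancing the standard error $(nh)^{-1/2}$ against two biases. The first is $h^\sigma$. The second is $n^{-\rho_1}h^\beta$, the part of $\mu_0$ that $\hat\mu$ cannot resolve times the variation of the treatment density across the kernel window. Neither involves $\gamma_2$.

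## 3 Lower bounds

### 3.1 Preliminaries

The first lemma says that a covariate pattern that is fine enough behaves like an unobserved coin flip.

**Lemma 3.1.** *Let $P_+$ and $P_-$ have the same covariate density $p$, and let $\bar P=(P_++P_-)/2$. For $U:[0,1]^d\to\{-1,1\}$, let $P_U$ draw $X$ from $p$ and then draw $(Y,A)$ from the conditional law of $P_{U(X)}$ given $X$. For every event $E$ determined by $n$ observations,*
$$\sup_{U:\int Up=0}P_U^n(E)\ge\bar P^n(E).$$

*Proof.* Cut the cube into $M$ pairs of slabs, each slab having probability $1/(2M)$. Give the two slabs of a pair opposite signs, using independent fair signs for different pairs. If the covariates fall in distinct pairs, the $U(X_i)$ are conditionally iid fair signs. The average of $P_U^n$ is therefore within $n^2/M$ of $\bar P^n$ in total variation. Let $M\to\infty$. ∎

For $\delta>0$, let $\mathcal Q_\delta$ contain the laws with $p\equiv1$, $\pi_0\equiv1$ and $Y\in\{-1,1\}$ whose nuisance functions are even in $a$ and satisfy, for all $a$ and $x$,
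$$\|\pi(\cdot\mid x)-1\|_{C^\beta}\le\delta,\qquad\|\mu(\cdot,x)\|_{C^\sigma}\le\delta,\qquad\|\mu(a,\cdot)\|_{C^{\gamma_1}}\le\delta .$$
Here the outcome regression has only $\sigma$ derivatives in the dose. The next lemma shows that having $\alpha$ of them is no help.

**Lemma 3.2.** *There is $\delta>0$ such that, for every estimator and every $\eta>0$,*
$$\sup_{P\in\mathcal P_0}P^n\{|\hat\theta-\theta(P)|\ge\eta\}\ \ge\ \sup_{P\in\mathcal Q_\delta}P^n\{|\hat\theta-\theta(P)|\ge\eta\}.$$
*If $\alpha>\beta+1$, the left side may be restricted to laws with $\mu$ affine in the dose and a constant dose-response curve.*

*Proof.* If $\alpha\le\beta+1$, then $\mathcal Q_{1/2}\subset\mathcal P_0$. Otherwise $\sigma=\beta+1$. Take $\bar P\in\mathcal Q_\delta$, with nuisance functions $(\bar\mu,\bar\pi)$, and set
$$D(a,x)=\frac{\bar\mu(a,x)-\bar\mu_0(x)}a=\int_0^1\partial_a\bar\mu(ua,x)\,du .$$
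Then $D$ is odd in $a$ and $\|D(\cdot,x)\|_{C^\beta}\le\delta$. Define laws $P_\pm$, with uniform covariates and binary outcomes, by
$$\mu_\pm(a,x)=\bar\mu_0(x)\pm a,\qquad \pi_\pm(a\mid x)=\bar\pi(a\mid x)\{1\pm D(a,x)\}.$$
Since $\bar\pi D$ is odd, $\pi_\pm$ integrates to one and equals one at $a=0$. Moreover,
$$\tfrac12(\pi_++\pi_-)=\bar\pi,\qquad \tfrac12(\pi_+\mu_++\pi_-\mu_-)=\bar\pi(\bar\mu_0+aD)=\bar\pi\bar\mu .$$
Hence $(P_++P_-)/2=\bar P$. For small $\delta$, every $P_U$ lies in $\mathcal P_0$, because $U$ has no effect at the target dose. If $\int U=0$, its dose-response curve is the constant $\theta(\bar P)$. Lemma 3.1 completes the proof. ∎

### 3.2 Lower bound on the risk

**Theorem 3.3.**

*(a) For all parameter values, $R_n(\mathcal P_0)\gtrsim n^{-\sigma/(2\sigma+1)}$.*

*(b) If $\beta\ge1/3$, then $R_n(\mathcal P_0)\gtrsim r_n$.*

*(c) For any $\beta>0$, if $\rho_1<\rho_*$, then $R_n(\mathcal P_0)\gtrsim n^{-e}$ for some $e<\sigma/(2\sigma+1)$.*

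*If $\alpha>\beta+1$, these bounds hold over the laws in $\mathcal P_0$ with $\mu$ affine in the dose and a constant dose-response curve. If $\alpha\le\beta+1$, they hold over the laws in $\mathcal P_0$ with $\|\mu(a,\cdot)\|_{C^{\gamma_1}}\le L$ at every dose.*

The idea behind (b) is as follows. A bump of height $\varepsilon$ in the dose-response curve has width at least of order $\varepsilon^{1/\sigma}$. It is invisible on the narrower window $|a|\lesssim1/(n\varepsilon^2)$, which contains too few observations. At each larger distance $|a|$, we cancel it by confounding. The treatment density may deviate from one by $|a|^\beta$ there, so an outcome perturbation of size $\varepsilon/|a|^\beta$ suffices. Smaller perturbations can oscillate faster in $x$, so the outer layers can be placed at finer covariate resolutions.

### 3.3 The minimax rate

**Corollary 3.4.** *Suppose $\gamma_1+\gamma_2\ge d/2$.*

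*(i) If $\beta\ge1/3$, then $R_n(\mathcal P)\asymp R_n(\mathcal P_0)\asymp r_n$.*

*(ii) For any $\beta>0$, $R_n(\mathcal P)\asymp n^{-\alpha/(2\alpha+1)}$ if and only if*
$$\alpha\le\beta+1\qquad\text{and}\qquad\gamma_1\ge d\,\frac{\alpha(\alpha-\beta)}{2\alpha^2+\beta}.$$
*Otherwise the minimax rate is slower by a power of $n$.*

*Proof.* Combine Theorems 2.3 and 3.3. The two conditions in (ii) say that $\sigma=\alpha$ and $\rho_1\ge\rho_*$. ∎

The table gives exponents of root-mean-square error for $d=20$.

| $\alpha$ | $\beta$ | $\gamma_1$ | $\gamma_2$ | Bound (1) | Minimax | Oracle |
|---|---|---|---|---|---|---|
| 2 | 2 | 5 | 5 | 2/5 | 2/5 | 2/5 |
| 2 | 1 | 8 | 2 | 1/3 | 2/5 | 2/5 |
| 2 | 1 | 2 | 8 | 1/3 | 23/63 | 2/5 |
| 4 | 1 | 8 | 8 | 1/3 | 2/5 | 4/9 |

The two middle rows have the same total smoothness but different rates. The usual trade between the two nuisance functions fails here: in the third row, even knowing $\pi_0$ would not improve the exponent.

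**Remark 1.** If $\pi(a\mid x)$ is known on a fixed neighborhood of the target dose, then $\mathbb P_n\{K_h(A)Y/\pi(A\mid X)\}$ attains the oracle rate for every $\beta$. Theorem 3.3 thus separates knowing the treatment density near a dose from knowing it at that dose.

## 4 Structure-agnostic estimation

We now replace Assumption 3 by guarantees on pilot estimates. Let $k=\lceil\alpha\rceil-1$, and write $\mu_i(x)=\partial_a^i\mu(0,x)/i!$ for $0\le i\le k$.

The pilots are the nuisance functions of a known law $P^\circ$. We assume that $P^\circ$ has $Y\in\{-1,1\}$ and $|\mu^\circ|\le1/2$, and that it satisfies Assumptions 1 and 2 with a constant $L^\circ<L$. Given $\epsilon_0,\dots,\epsilon_k,\epsilon_\pi\in(0,1]$, let $\mathcal B$ contain the laws satisfying Assumptions 1 and 2 and
$$\|\mu_i-\mu_i^\circ\|\le\epsilon_i\quad(0\le i\le k),\qquad\|\pi_0-\pi_0^\circ\|\le\epsilon_\pi .$$

**Theorem 4.1.** *If $\epsilon_0\ge n^{-1/2}$, then, with constants not depending on the error levels,*
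$$R_n(\mathcal B)\asymp\epsilon_0\wedge\Big\{n^{-\frac\alpha{2\alpha+1}}+\epsilon_0\epsilon_\pi+\sum_{i=0}^k\big(\epsilon_i\,n^{-(\beta+i)}\big)^{\frac1{2\beta+2i+1}}\Big\}.$$

Suppose the pilots say nothing useful about derivatives, so that $\epsilon_i\asymp1$ for $i\ge1$. The expression in braces is then of the order of
$$\inf_h\big\{h^{\alpha\wedge(\beta+1)}+\epsilon_0h^\beta+\epsilon_0\epsilon_\pi+(nh)^{-1/2}\big\}.$$
So the terms $h^{\alpha\wedge(\beta+1)}$ and $\epsilon_0h^\beta$ of the refinement suggested by BK are attainable, and neither can be removed.

More generally, the sum in Theorem 4.1 is at most of oracle order exactly when $\epsilon_i\lesssim n^{-(\alpha-\beta-i)/(2\alpha+1)}$ for every $i$. Each derivative missing from the treatment density must be paid for by knowing one more dose derivative of the outcome regression.

## 5 Conclusions and future directions

With covariate smoothness only at the target dose and $\gamma_1+\gamma_2\ge d/2$, the bound (1) can be improved whenever $\beta<\alpha$. The dependence on $\beta$ cannot be eliminated. Any method that guarantees the oracle rate for $\alpha>\beta+1$ must assume something beyond the model $\mathcal P$.

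Two regions of the parameter space remain unresolved. The first is where $n^{-(\rho_1+\rho_2)}$ exceeds $r_n$, which requires $\gamma_1+\gamma_2<d/2$. We do not claim that our estimator is optimal there. The second is $\beta\le\rho_1<\rho_*$, which requires $\beta<1/3$. There we prove a polynomial loss relative to $n^{-\sigma/(2\sigma+1)}$ but do not determine its exponent. Our estimator also uses the smoothness indices and the constant $L$, and we have not studied adaptation or inference.

## Appendix A. Proof of Lemma 2.2

In both cases $\|f\|_{C^\gamma}\lesssim1$. By (2) and Lemma 2.1,
$$|\mathbb E\{W_b-K_b(A)f(X)\mid X\}|\lesssim b^s,\qquad \mathbb E\{W_b^2+K_b(A)^2\mid X\}\lesssim1/b. \tag{3}$$
In particular, $|\mathbb E(W_b\mid X)|\lesssim1$.

Put $\lambda=1/(2L^2)$, $g_j=\pi_{b_j}p$ and $T_je=e-\lambda\Pi_j(g_je)$. We have $1/(2L^2)\le g_j\le2L^2$. So $T_j$ acts on $S_j$ cube by cube as a self-adjoint operator with spectrum in $[0,1-\kappa]$, where $\kappa=1/(4L^4)$. The spaces $S_j$ are nested, and an update at level $j$ has the form
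$$\hat f^{\rm new}=T_j\hat f+\lambda\Pi_j\{p\,\mathbb E(W_{b_j}\mid X=\cdot)\}+\nu, \tag{4}$$
where $\nu\in S_j$ has mean zero given the earlier blocks.

For a random function $e$, define the norm
$$N_j(e)=\max_B\Big(|B|^{-1}\,\mathbb E\int_Be^2\Big)^{1/2},$$
with the maximum over dyadic cubes of side $2^{-j}$. Then $N_{j+1}\le2^{d/2}N_j$, and $N_j(\Pi_j\varphi)\le\|\varphi\|_\infty$ for fixed $\varphi$. For $e\in S_j$, the bound $\Pi_j(x,x)\lesssim2^{jd}$ gives $\sup_x\mathbb Ee(x)^2\lesssim N_j(e)^2$. Also $N_j(T_je)\le(1-\kappa)N_j(e)$.

Choose $m$ so that $2^{d/2}(1-\kappa/2)^m\le2^{-\gamma-1}$.

**Step 1: second moments.** Since $2^J\le n$, for large $n$ we have $n_j\ge2^{-(J-j)/2}n/(8m)$. Together with $b_j\ge b_J$, this gives $2^{jd}/(n_jb_j)\le8mc_1$. By (3),
$$\mathbb E\int_B\nu^2\le\frac{\lambda^2}{n_j}\mathbb E\big[1_B(X)\Pi_j(X,X)\{W_{b_j}-K_{b_j}(A)\hat f(X)\}^2\big]\le Cmc_1\,\mathbb E\int_B(1+\hat f^2),$$
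where $C$ does not depend on $m$ or $c_1$. Choose $c_1$ with $Cmc_1\le\kappa^2/4$. Then (4) gives
$$N_j(\hat f^{\rm new})\le(1-\kappa/2)N_j(\hat f)+C'.$$
Passing to the next level and performing its $m$ updates therefore at least halves the norm, up to an additive constant. So all iterates have bounded $N_j$, and hence bounded $\sup_x\mathbb E\hat f(x)^2$.

**Step 2: bias.** Taylor's theorem gives $\|f-\Pi_jf\|_\infty\lesssim2^{-j\gamma}$. Let $e=\mathbb E\hat f-\Pi_jf$. Taking expectations in (4),
$$e^{\rm new}=T_je+\lambda\Pi_j\big[p\,\mathbb E\{W_{b_j}-K_{b_j}(A)f(X)\mid X=\cdot\}+g_j(f-\Pi_jf)\big].$$
By (3), the bracket is uniformly $O(2^{-j\gamma}+h^s)$. If $\delta_j$ denotes $N_j(e)$ at the end of level $j$, then $\delta_0\lesssim1$ and
$$\delta_j\le2^{-\gamma-1}\delta_{j-1}+C(2^{-j\gamma}+h^s).$$
Hence $\delta_J\lesssim2^{-J\gamma}+h^s$. Maximality of $J$ gives $2^{(J+1)d}>c_1nb_02^{-(J+1)\gamma/s}$, so $2^{-J\gamma}\lesssim n^{-\rho}$.

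**Step 3: linear functionals.** Iterating (4) gives $\hat f-\mathbb E\hat f=\sum_iM_i\nu_i$. The $\nu_i$ are martingale differences, and $M_i$ is the product of the operators $T$ from the updates after the $i$th.

If update $i$ is at level $j$, then $M_i$ has $L_2$ operator norm at most $2^{-(J-j)}$ on $S_j$. Thus $\langle M_i\nu_i,\varphi\rangle=\langle\nu_i,\varphi_i\rangle$ for a deterministic $\varphi_i\in S_j$ with $\|\varphi_i\|\le2^{-(J-j)}\|\varphi\|$. By (3) and Step 1,
$$\mathbb E\langle\nu_i,\varphi_i\rangle^2\le\frac{\lambda^2}{n_j}\mathbb E\big[\varphi_i(X)^2\{W_{b_j}-K_{b_j}(A)\hat f(X)\}^2\big]\lesssim2^{-3(J-j)/2}\frac{\|\varphi\|^2}{nh},$$
where $\hat f$ is the iterate before that update. Summing over $i$ proves the last claim. ∎

## Appendix B. Proof of Theorem 2.3

Given $(\hat\mu,\hat w)$, the variance of $\hat\theta$ is $\lesssim(nh)^{-1}\int(1+\hat w^2)(1+\hat\mu^2)$. By independence and Lemma 2.2, its expectation is $O\{(nh)^{-1}\}$.

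By (2), the conditional bias is
$$\langle\mu_0-\hat\mu,\hat\varphi\rangle+\int\hat w\Delta_hp,\qquad\hat\varphi=(\hat w\pi_h-1)p.$$
The second term has second moment $O(h^{2\sigma})$. For the first, let $v=\mu_0-\mathbb E\hat\mu$. Apply Lemma 2.2 to $\hat\mu$ conditionally on $\hat w$, and then to $\hat w$:
$$\mathbb E\langle\mu_0-\hat\mu,\hat\varphi\rangle^2\lesssim\mathbb E\langle v,\hat\varphi\rangle^2+\frac{\mathbb E\|\hat\varphi\|^2}{nh}\lesssim\|v\|^2\|\mathbb E\hat\varphi\|^2+\frac1{nh}.$$
Lemmas 2.1 and 2.2 give $\|\mathbb E\hat\varphi\|\lesssim n^{-\rho_2}+h^\beta$. The root-mean-square error is therefore
$$\lesssim(nh)^{-1/2}+h^\sigma+n^{-\rho_1}h^\beta+n^{-\rho_1-\rho_2}.$$
For the stated $h$, the first term equals $r_n$, and the next two are at most $r_n$.

Finally, writing $n^{-1}=(nh)^{-1}h$ shows that
$$n^{-\rho_1}\le(nh)^{-\gamma_1/d}\vee h^\sigma,\qquad n^{-\rho_2}\le(nh)^{-\gamma_2/d}\vee h^\beta .$$
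Hence $n^{-\rho_1-\rho_2}\le h^\sigma\vee n^{-\rho_1}h^\beta\vee(nh)^{-(\gamma_1+\gamma_2)/d}$. This is at most $r_n$ if $\gamma_1+\gamma_2\ge d/2$. ∎

## Appendix C. Proof of Theorem 3.3

By Lemma 3.2, it suffices to bound error probabilities over $\mathcal Q_\delta$ from below. Densities are taken with respect to the uniform law on $\{-1,1\}\times\mathcal A\times[0,1]^d$. A law with uniform covariates then has density $\pi(1+y\mu)$.

Fix a smooth even function $\psi$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported on $[-1,1]$. Fix a smooth even probability density $\omega$ supported on $1/4\le|a|\le1/2$. Below, $c>0$ is a small constant, and constants in $\lesssim$ do not depend on it.

We use three standard facts.

- If the derivatives of $f$ of each order $0\le i\le\lceil s\rceil$ are $O(b^{-i})$, with $b\le1$, then $\|f\|_{C^s}\lesssim b^{-s}$.
- For densities $p_1,p_2$ bounded away from zero, $\mathrm{TV}(P_1^n,P_2^n)\lesssim\sqrt n\,\|p_1-p_2\|$.
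- Suppose two priors give $\theta\le\vartheta-\eta$ and $\theta\ge\vartheta+\eta$, respectively, each with probability at least $7/8$. If the mixtures of $n$-fold products are within $1/4$ in total variation, then every estimator errs by at least $\eta$, with probability at least $1/4$, under some law in their supports. To see this, consider the test $1\{\hat\theta\ge\vartheta\}$, whose two error probabilities sum to at least $3/4$.

### C.1 Part (a)

Take $\pi\equiv1$ and $\mu=\pm ch^\sigma\psi(a/h)$, with $h=n^{-1/(2\sigma+1)}$. For small $c$, both laws lie in $\mathcal Q_\delta$. Their $n$-fold products are within $O(c)$ in total variation, and their targets differ by $2ch^\sigma$.

### C.2 A bound for sign mixtures

The next lemma is a variant of the Hellinger bound of Robins et al. (2009). What matters is that only the products $\|f_i\|\|g_i\|$ appear in the conclusion.

**Lemma C.1.** *Let $\bar p$ be a density and let $E_1,\dots,E_M$ be disjoint sets. Suppose that $f_i,g_i$ vanish outside $E_i$, integrate to zero, and satisfy $n\|f_i\|^2\le1$ and $n\|g_i\|^2\le1$. Suppose also that $\bar p\pm f_i\pm g_i\ge1/4$ for all choices of signs. For $\tau=\pm1$, let $\mathbb M_\tau$ be the mixture, over iid fair signs $\xi_i$, of the $n$-fold products of $\bar p+\sum_i\xi_i(f_i+\tau g_i)$. Then*
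$$\mathrm{TV}(\mathbb M_1,\mathbb M_{-1})^2\lesssim n^2\sum_i\|f_i\|^2\|g_i\|^2 .$$

*Proof.* Replace the sample size by an independent Poisson variable with mean $2n$. It is at least $n$ with probability at least $1/2$, so the original distance is at most twice the new one. Under either new mixture, the data in different sets $E_i$ are independent. It therefore suffices to bound the squared Hellinger distance $H_i^2$ on each $E_i$ and sum.

Drop the index $i$, and use the Poisson process with intensity $2np_*$ as reference, where $p_*=\bar p+f+g$. For $s,s'\in\{0,1\}$, the intensity $2n(p_*-2sf-2s'g)$ has likelihood ratio
$$\Lambda_{ss'}=\prod_z\Big\{1-\frac{2(sf+s'g)(z)}{p_*(z)}\Big\},$$
where the product runs over the observed points. Put
$$F=8n\int f^2/p_*,\qquad G=8n\int g^2/p_*,\qquad I=8n\int fg/p_* .$$
Since $\int f=\int g=0$, the Poisson product formula gives
$$\mathbb E_*\Lambda_{ss'}\Lambda_{tt'}=\exp\{stF+s't'G+(st'+s't)I\}.$$
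The two mixtures have likelihood ratios $(\Lambda_{00}+\Lambda_{11})/2$ and $(\Lambda_{10}+\Lambda_{01})/2$. The first is at least $1/2$, because $\Lambda_{00}=1$. Hence
$$2H_i^2\le\mathbb E_*(\Lambda_{00}+\Lambda_{11}-\Lambda_{10}-\Lambda_{01})^2=e^{2I}(e^F-1)(e^G-1)+(e^I-1)^2(e^F+e^G-1).$$
Since $F,G\le32$ and $I^2\le FG$, the right side is $\lesssim FG$. ∎

### C.3 Parts (b) and (c)

If $\rho_1\ge\rho_*$, part (b) follows from part (a). So assume $\rho_1<\rho_*$. Fix $\bar\rho\in[\rho_1,\rho_*)$ and $\bar\beta\in(0,\beta)$, to be chosen in Step 5.

**Step 1: scales.** Set
$$\eta=n^{-\bar\rho},\qquad h=(n\eta^2)^{-1/(2\beta+1)},\qquad\varepsilon=c^2\eta h^\beta=c^2n^{-(\beta+\bar\rho)/(2\beta+1)}.$$
Then
$$\frac{(\eta h^\beta)^{1/\sigma}}h=n^\kappa,\qquad\kappa=\frac{(2\sigma+1)(\rho_*-\bar\rho)}{\sigma(2\beta+1)}>0 .$$
Let $J=\lceil\kappa\log_2n\rceil$ and $h_j=2^jh$, so that $(\eta h^\beta)^{1/\sigma}\le h_J<2(\eta h^\beta)^{1/\sigma}$. For $1\le j\le J$, put
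$$\eta_j=\eta2^{-j\bar\beta},\qquad H_j=4\eta_j^{1/\sigma},\qquad\ell_j=\eta_j^{1/\gamma_1}.$$
For large $n$ we have $\eta_j\ge\eta h^\beta/h_j^\beta\ge\eta h^\beta$. Therefore
$$2h_J\le H_j<1/4,\qquad n\ell_j^dH_j=4n^{1-\bar\rho/\rho_1}2^{-j\bar\beta/\rho_1}\le4. \tag{5}$$

Define
$$Q_j(a)=ch_j^\beta\{\psi(a/h_j)-\psi(a/h_{j-1})\},\qquad V_j(a)=c\eta2^{-j\beta}\psi(a/H_j).$$
The function $Q_j$ is supported on $h_j/4\le|a|\le h_j$, where $V_j$ is constant by (5). The products therefore telescope:
$$\sum_{j=1}^JV_jQ_j=\varepsilon\{\psi(a/h_J)-\psi(a/h)\}. \tag{6}$$

**Step 2: priors.** For each $j$, tile $\mathbb R^d$ with half-open cubes $B_{ji}$ of side $\ell_j$, indexed by $i\in\mathbb Z^d$. Keep the $O(\ell_j^{-d})$ cubes that meet $[0,1]^d$. If $z$ is the center of $B_{ji}$, let
$$\phi_{ji}(x)=\prod_{l=1}^d\psi\{(x_l-z_l)/\ell_j\}.$$
This function equals one on $B_{ji}$ and vanishes outside the open concentric cube of side $2\ell_j$.

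A *layer* $u$ consists of a level $j$ and one of the $2^d$ parity classes of $i$. Within a layer, the enlarged cubes are disjoint. With iid fair signs $\xi_{ji}$, set
$$q_u=Q_j(a)\sum_{i\in u}\xi_{ji}1_{B_{ji}}(x),\qquad v_u=V_j(a)\sum_{i\in u}\xi_{ji}\phi_{ji}(x).$$
The product $v_uq_u$ equals $V_jQ_j$ on the cubes of the layer and vanishes elsewhere. So $\sum_uv_uq_u$ is the function in (6).

The two priors have uniform covariates and the same treatment density,
$$\pi=\pi^*-\omega(a)\int_{\mathcal A}\{\pi^*(a',x)-1\}\,da',\qquad\pi^*=\prod_u(1+q_u). \tag{7}$$
Their outcome regressions are
$$\mu^\pm=\pm\Big\{\sum_uv_u-\varepsilon\psi(a/h_J)\Big\}.$$

**Step 3: membership and separation.** All these functions are even in $a$. The function $\pi$ integrates to one in $a$, and $\pi_0\equiv1$.

For fixed $x$, $\pi^*=\prod_j(1\pm Q_j)$. Each $Q_j$ has $C^\beta$ norm $O(c)$, and those with $j$ of the same parity have supports with disjoint interiors. Thus $\pi^*$ is a product of two factors, each within $O(c)$ of one in $C^\beta$. It follows that $\|\pi(\cdot\mid x)-1\|_{C^\beta}\lesssim c$. Next,
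$$\|\mu^\pm(\cdot,x)\|_{C^\sigma}+\|\mu^\pm(a,\cdot)\|_{C^{\gamma_1}}\lesssim c\sum_j\eta2^{-j\beta}(H_j^{-\sigma}+\ell_j^{-\gamma_1})+\varepsilon h_J^{-\sigma}\lesssim c\sum_j2^{-j(\beta-\bar\beta)}+c^2\lesssim c.$$
For small $c$, both priors are therefore supported on $\mathcal Q_\delta$.

The target is $\pm(S-\varepsilon)$, where $S=\sum_u\int v_u(0,x)\,dx$ has mean zero. By (5), $\ell_j^d\le4/(nh)=4\eta^2h^{2\beta}$. Hence
$$\mathbb ES^2\lesssim c^2\eta^2\sum_j2^{-2j\beta}\ell_j^d\lesssim c^2\eta^4h^{2\beta}=o(\varepsilon^2).$$
With probability tending to one, the target is below $-\varepsilon/2$ under one prior and above $\varepsilon/2$ under the other.

**Step 4: switching one layer at a time.** For a vector $\tau=(\tau_u)$ of signs, let $\mathbb M_\tau$ be the mixture of $n$-fold products obtained from (7) and
$$\mu^\tau=\sum_u\tau_u(v_u-v_uq_u).$$
These intermediate laws need not belong to the model. For small $c$, their densities lie in $[1/4,4]$.

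If all the $\tau_u$ equal $\pm1$, then (6) gives $\mu^\tau=\mu^\pm\pm\varepsilon\psi(a/h)$. Since $n\varepsilon^2h=c^4$, these two extreme mixtures are within $O(c^2)$, in total variation, of the two mixtures from Step 2.

Now let $\tau$ and $\tau'$ differ in one layer $u$, of level $j$. By convexity of total variation, we may fix all signs $\xi$ outside this layer. Let $\pi_{-u}$ and $\mu_{-u}$ be the functions obtained by omitting the layer from (7) and from $\mu^\tau$. We use the identity
$$(1+q_u)(v_u-v_uq_u)=v_u(1-q_u^2).$$
Since $\omega$ vanishes on $|a|\le1/4$, and every $q_u$ and $v_u$ vanishes elsewhere, the density is exactly
$$\pi(1+y\mu^\tau)=\pi_{-u}(1+y\mu_{-u})+\sum_{i\in u}\xi_{ji}(f_i+\tau_ug_i),$$
where
$$f_i=1_{B_{ji}}\Big\{\pi_{-u}Q_j(1+y\mu_{-u})-\omega\int_{\mathcal A}\pi_{-u}Q_j\,da'\Big\},\qquad g_i=y\,\pi_{-u}V_j\phi_{ji}\,(1-Q_j^21_{B_{ji}}).$$
Both functions integrate to zero, and both vanish when $x$ is outside the enlarged cube. Their norms satisfy
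$$\|f_i\|^2\lesssim c^2\ell_j^dh_j^{2\beta+1},\qquad\|g_i\|^2\lesssim c^2\ell_j^dH_j\eta^22^{-2j\beta}.$$
By (5), both are at most $1/n$ for small $c$. Lemma C.1 and the identity $n\eta^2h^{2\beta+1}=1$ give
$$\mathrm{TV}(\mathbb M_\tau,\mathbb M_{\tau'})^2\lesssim c^4(n\ell_j^dH_j)(n\eta^2h^{2\beta+1})2^j\lesssim c^4n^{1-\bar\rho/\rho_1}2^{j(1-\bar\beta/\rho_1)}.$$
Switching all layers in turn, the distance between the two mixtures from Step 2 is at most a constant times
$$c^2\Big\{1+n^{(1-\bar\rho/\rho_1)/2}\sum_{j=1}^J2^{j(1-\bar\beta/\rho_1)/2}\Big\}. \tag{8}$$

**Step 5: choice of exponents.** If $\beta\ge1/3$, then
$$\rho_1<\rho_*\le\frac1{2\beta+3}\le\frac3{11}<\beta .$$
Take $\bar\rho=\rho_1$ and $\bar\beta\in(\rho_1,\beta)$. The series in (8) converges, so (8) is $O(c^2)$. For small $c$, the risk is therefore $\gtrsim\varepsilon\asymp r_n$. This proves (b).

For (c), take $\bar\beta=\beta/2$. The sum in (8) is $O(2^{J/2})=O(n^{\kappa/2})$. Choose $\bar\rho<\rho_*$ so close to $\rho_*$ that $\kappa\le\bar\rho/\rho_1-1$. Then (8) is again $O(c^2)$. The resulting exponent is
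$$\frac{\beta+\bar\rho}{2\beta+1}<\frac{\beta+\rho_*}{2\beta+1}=\frac\sigma{2\sigma+1}.$$

The two restricted versions of the theorem follow from Lemma 3.2 and the definition of $\mathcal Q_\delta$. ∎

## Appendix D. Proof of Theorem 4.1

Put $h_*=n^{-1/(2\alpha+1)}$ and $h_i=(n\epsilon_i^2)^{-1/(2\beta+2i+1)}$. The terms in braces are $h_*^\alpha=(nh_*)^{-1/2}$, the product $\epsilon_0\epsilon_\pi$, and $\epsilon_ih_i^{\beta+i}=(nh_i)^{-1/2}$ for $0\le i\le k$.

### D.1 Upper bound

The plug-in estimator $\mathbb P_n\mu_0^\circ(X)$ has error $O(\epsilon_0+n^{-1/2})$. For the other bound, use
$$\mathbb P_n\Big[\mu_0^\circ(X)+\frac{K_h(A)}{\pi_0^\circ(X)}\Big\{Y-\sum_{i=0}^k\mu_i^\circ(X)A^i\Big\}\Big].$$
Its variance is $O\{(nh)^{-1}\}$. As in Lemma 2.1,
$$\int K_h(a)a^i\pi(a\mid x)\,da=1\{i=0\}\,\pi_0(x)+O(h^{\beta+i}).$$
Expanding $\mu$ in the dose and applying the Cauchy–Schwarz inequality bounds the bias by a constant times $h^\alpha+\epsilon_0\epsilon_\pi+\sum_i\epsilon_ih^{\beta+i}$. Take $h=h_*\wedge\min_ih_i$.

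### D.2 Lower bound

It suffices to prove a lower bound of order $\epsilon_0\wedge T$ for each term $T$ in braces. Put $\eta=c^2(\epsilon_0\wedge T)$. We use $\psi$, $\omega$ and the standard facts from Appendix C. In each case, $P^\circ$ is compared with alternatives having binary outcomes, covariate density $p^\circ$, and target $\theta(P^\circ)-\eta$.

*The term $h_*^\alpha$.* Keep $\pi=\pi^\circ$ and take $\mu=\mu^\circ-\eta\psi(a/h_*)$. This law lies in $\mathcal B$ for small $c$, and $n\eta^2h_*\le c^4$.

*The term $\epsilon_ih_i^{\beta+i}$.* If $h_i>1/16$, then $T\lesssim n^{-1/2}$ and the previous case suffices. Otherwise set
$$V(a)=c\epsilon_ia^i\psi(8a),\qquad Q(a)=\frac{\eta\{\psi(4a)-\psi(a/h_i)\}}{c\epsilon_ia^i}.$$
The function $Q$ vanishes on $|a|\le h_i/2$, so $\|Q\|_{C^\beta}\lesssim\eta/(c\epsilon_ih_i^{\beta+i})\le c$. Also $VQ=\eta\{\psi(8a)-\psi(a/h_i)\}$. Define $P_\pm$ by
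$$\mu_\pm=\mu^\circ-\eta\psi(8a)\pm V,\qquad\pi_\pm=\pi^\circ\pm\Big(\pi^\circ Q-\omega\int_{\mathcal A}\pi^\circ Q\,da'\Big).$$
For small $c$, every $P_U$ from Lemma 3.1 with $\int Up^\circ=0$ lies in $\mathcal B$ and has target $\theta(P^\circ)-\eta$. Since $V\omega=0$, the average $(P_++P_-)/2$ has treatment density $\pi^\circ$ and regression $\mu^\circ-\eta\psi(a/h_i)$. As $n\eta^2h_i\le c^4$, its $n$-fold product is within $O(c^2)$ of that of $P^\circ$ in total variation. Lemma 3.1 transfers the resulting two-point bound to $\mathcal B$.

*The term $\epsilon_0\epsilon_\pi$.* Repeat the last construction with $i=0$ and $Q=c\epsilon_\pi\psi(4a)$. Then $\|\pi_0-\pi_0^\circ\|\le Lc\epsilon_\pi\le\epsilon_\pi$ for small $c$, and the average law is exactly $P^\circ$. ∎
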